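# Lower Bounds for Strong Duality and Dual Pricing Criteria in Semi-infinite Linear Programming–Three Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang introduced a constraint space $W$ on whose subspaces strong duality always holds and dual pricing can be tested one direction at a time. We determine how far these results can be improved. Fix any semi-infinite linear program with countably many nontrivial constraints, a finite optimal value, a feasible region with an interior point, and right-hand side in $W$. Either dual pricing holds on all of $W$, or it is a $\Pi^1_1$-complete property of two directions from $W$ added to the smallest constraint space. Either dual pricing holds on every constraint space, or it is $\Pi^1_2$-complete on spaces of countable dimension. Either strong duality holds on every constraint space, or it is $\Sigma^1_1$-complete on spaces of countable dimension. Outside the trivial alternatives, therefore, the quantifier over directions in Zhang's criterion cannot be removed, and no criterion of the same form is valid on all constraint spaces. The dimension thresholds are sharp.

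**Keywords.** Semi-infinite programming; Strong duality property; Dual pricing property; Projective hierarchy.

## 1 Introduction

Consider the program
$$(SILP)\qquad OV(b)=\inf\{c^Tx \mid Ax\ge b\},\qquad Ax=x_1a^1+\dots+x_na^n,$$
where $a^1,\dots,a^n,b\in\mathbb R^I$ and inequalities are pointwise. A *constraint space* is a subspace $Y\subseteq\mathbb R^I$ containing $U=\operatorname{span}(a^1,\dots,a^n,b)$. The dual problem on $Y$ maximizes $\psi(b)$ over the positive linear functionals $\psi$ on $Y$ with $\psi(Ax)=c^Tx$ for all $x$.

Basu, Martin and Ryan [2] proved that strong duality and dual pricing hold on $U$. Using Fourier-Motzkin elimination, they gave sufficient conditions for larger spaces. Earlier sufficient conditions for the optimal value to be linear under perturbations appear in Goberna et al. [5]. Zhang [10] introduced
$$W=\{r\in\mathbb R^I\mid OV(r)\text{ and }OV(-r)\text{ are finite}\}$$
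and showed that strong duality holds whenever $U\subseteq Y\subseteq W$. By Theorem 6 and Remark 5 of [10], dual pricing holds on such a space if and only if every $d\in Y$ has an $\hat\epsilon>0$ with
$$OV(\alpha b+\beta(b+\epsilon d))=\alpha OV(b)+\beta OV(b+\epsilon d)\qquad(\alpha,\beta\ge0,\ 0\le\epsilon\le\hat\epsilon).\tag{1}$$
Condition (1) says that $\epsilon\mapsto OV(b+\epsilon d)$ is affine on $[0,\hat\epsilon]$. Zhang also expressed the belief that $W$ is the largest space for which a theory of this generality exists.

This raises two questions. Can the test of all directions be replaced by a test on quantities computed from the data, like the sufficient conditions in [2, 10]? Is there any direction-by-direction test, perhaps different from (1), that works beyond $W$? We answer both negatively, for every program that satisfies the following assumption and for which the question is not trivial.

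**Assumption.** Throughout, $I$ is countably infinite, $OV(b)$ is finite, the feasible region has an interior point $x^0$, and no constraint reads $0\ge0$.

On $U$ there is a unique positive functional $\psi_0$ with $\psi_0(Ax)=c^Tx$ and $\psi_0(b)=OV(b)$; see [2, Theorem 4.1] or [10, Theorem 2].

**Definition 1** *A* price *on $Y$ is a positive linear extension of $\psi_0$ to $Y$.* Strong duality *holds on $Y$ if a price exists. A direction $d$ is* admissible *if $b+\epsilon d$ is a feasible right-hand side for some $\epsilon>0$. It is* priced *on $Y$ if some price $\psi$ on $Y$ satisfies $OV(b+\epsilon d)=\psi(b+\epsilon d)$ for all small $\epsilon\ge0$.* Dual pricing *holds on $Y$ if every admissible $d\in Y$ is priced.*

Up to rescaling $d$, these are the definitions of [2, 10]. Let $W_b$ be the set of $d$ such that $d$ and $-d$ are both admissible. We show below that $W_b=W$ when $b\in W$. Working with $W_b$ lets us include programs with $b\notin W$.

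We keep the program fixed and vary only the constraint space. For $1\le k\le\infty$ and $D=(d^1,d^2,\dots)\in(\mathbb R^I)^k$, put $Y(D)=U+\operatorname{span}(d^1,d^2,\dots)$. For finitely supported $\lambda$, write $\lambda\cdot D=\sum_j\lambda_jd^j$. The space $(\mathbb R^I)^k$ carries the product topology.

A condition on $D$ built from countably many arithmetic operations, suprema, limits and comparisons is Borel. Prefixing "there exists", with the variable ranging over a Polish space, gives a $\Sigma^1_1$ condition. Prefixing "for all" gives a $\Pi^1_1$ condition, and prefixing "for all, there exists" gives a $\Pi^1_2$ condition. A member of one of these classes is *complete* if every subset of $\mathbb N^{\mathbb N}$ in the class is a continuous preimage of it. A complete set does not belong to the dual class, so it is not Borel, and a $\Pi^1_2$-complete set is not $\Pi^1_1$. Our results, under the Assumption, are as follows.

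| Added directions | Strong duality | Dual pricing |
|---|---|---|
| One | Borel | Borel |
| $k$ from $W_b$, $2\le k<\infty$ | always holds | $\Pi^1_1$-complete, unless it holds on $W_b$ |
| Countably many, spanning finitely many dimensions modulo $W_b$ | Borel | $\Pi^1_1$ |
| Countably many | $\Sigma^1_1$-complete, unless it holds on $\mathbb R^I$ | $\Pi^1_2$-complete, unless it holds on $\mathbb R^I$ |

Coding trees into objects of analysis is a standard method, found for example in Mazurkiewicz's theorem on differentiability and Woodin's theorem on the mean value property [7, Sections 33 and 37]. In convexity, Choquet, Corson and Klee [3] studied the Borel type of sets of exposed points, and Kaufman [6] constructed norms whose norm-attaining functionals form a non-Borel set. Here the coding must be carried out inside an arbitrary given program, whose data we cannot change.

We use two facts from [7]. A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection (Arsenin-Kunugui, Theorem 18.18). The trees on $\mathbb N$ with an infinite branch form a $\Sigma^1_1$-complete set (Theorem 27.1).

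Let $e=Ax^0-b$. Since $x^0$ is interior, each $|a^j|$ is at most a multiple of $e$. Hence so is $|b|$, and $e>0$ everywhere. Dividing constraint $i$ by $e(i)$ is an order isomorphism and a homeomorphism of $\mathbb R^I$, so we may assume
$$Ax^0-b=\mathbf 1,\qquad U\subseteq\ell_\infty(I).$$
If $c=0$, the zero functional prices every admissible direction on $\mathbb R^I$. Otherwise $\psi_0(\mathbf 1)>0$, and we scale $c$ so that $\psi_0(\mathbf 1)=1$. Norms of functions are supremum norms.

**Lemma 1**

*(i) A positive functional on a subspace $X\subseteq\mathbb R^I$ that contains a function with positive infimum extends positively to $X+\ell_\infty(I)$.*

*(ii) The admissible directions are those bounded above. Hence $W_b=\ell_\infty(I)$, and strong duality holds on every constraint space in $W_b$. If $b\in W$, then $W_b=W$.*

*(iii) If $u\in U$, then $OV(b+\epsilon u)=\psi_0(b+\epsilon u)$ for small $\epsilon\geq 0$. For $t>0$, the direction $td+u$ is priced if and only if $d$ is.*

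*(iv) If $\psi$ is a price, $u\in U$, $d\le u$ and $\psi(d)=\psi_0(u)$, then $d$ is priced.*

**Proof:** Part (i) is Kantorovich's extension theorem: apply the Hahn-Banach theorem with the sublinear functional $r\mapsto\inf\{\psi(y)\mid y\in X,\ y\ge r\}$.

(ii) If $Ax\ge b+\epsilon d$, then $d$ is bounded above. Conversely, $x^0$ is feasible for $b+\epsilon d$ when $\epsilon d\le\mathbf 1$. Part (i) gives a price on $\ell_\infty(I)$. Every element of $W$ lies between two elements of $U$, so it is bounded. If $b\in W$, choose $y$ with $Ay\ge-b$. Then $A(x^0+y)\ge\mathbf 1$, so every bounded right-hand side is feasible, and its value is finite by weak duality.

(iii) Write $u=Ax+\alpha b$. Both claims follow from $OV(sr+Ax)=sOV(r)+c^Tx$ for $s>0$, together with
$$b+\epsilon(td+u)=(1+\epsilon\alpha)\Big(b+\frac{\epsilon t}{1+\epsilon\alpha}d\Big)+\epsilon Ax.$$

(iv) For small $\epsilon$ we have $\psi(b+\epsilon d)\le OV(b+\epsilon d)\le OV(b+\epsilon u)=\psi(b+\epsilon d)$. □

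We first prove the upper bounds.

**Theorem 1** *Regard strong duality and dual pricing on $Y(D)$ as properties of $D\in(\mathbb R^I)^k$, where $k\le\infty$.*

*(i) Strong duality is $\Sigma^1_1$ and dual pricing is $\Pi^1_2$.*

*(ii) On the Borel set of $D$ for which $Y(D)/(Y(D)\cap W_b)$ has finite dimension, strong duality is Borel and dual pricing is $\Pi^1_1$.*

*(iii) If $k=1$, dual pricing is Borel.*

**Proof:** Identify a price $\psi$ with $p=(\psi(d^j))_j\in\mathbb R^k$. The prices then form the closed set $P(D)$ of all $p$ such that
$$w+\lambda\cdot D\ge0\ \Longrightarrow\ \psi_0(w)+\lambda\cdot p\ge0\qquad(w\in U,\ \lambda\text{ finitely supported}).\tag{2}$$
Indeed, (2) also ensures that the functional is well defined.

The failure of (2) is a countable union of projections of closed sets along compact sets. So the relation $p\in P(D)$ is Borel. The function $OV$ is Borel for the same reason. By convexity and weak duality, $\lambda\cdot D$ is priced if and only if
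$$OV(b+\lambda\cdot D/m)\le OV(b)+\lambda\cdot p/m\quad\text{for some }m\in\mathbb N\text{ and }p\in P(D).\tag{3}$$
Strong duality means $P(D)\ne\emptyset$. By Lemma 1(iii), dual pricing means that (3) holds whenever $\lambda\cdot D$ is bounded above. This proves (i).

The hypothesis in (ii) says that, for some $l$, each $d^j$ is a bounded function plus a combination of $d^1,\dots,d^l$. This is a Borel condition. Prices satisfy $|\psi(r)|\le\|r\|$ for bounded $r$, so bounds on $p_1,\dots,p_l$ bound every coordinate of $p$. Thus $P(D)$ is $\sigma$-compact. By the Arsenin-Kunugui theorem, both $P(D)\neq\emptyset$ and (3) are Borel conditions, which proves (ii).

For $k=1$, only $\lambda=0,\pm1$ need to be tested. □

## 2 The smallest constraint space

We now study the position of $\psi_0$ among the constraints. Facts about faces and separation are from [8, Sections 11 and 18].

Let $z_i\in U'$ be evaluation at $i$. We call $z_i$ a *row*, and write $w(z)$ for $z(w)$ when $w\in U$ and $z\in U'$. The closure $Z$ of the set of rows is compact, and $\mathbf 1(z)=1$ on $Z$. A *cluster point* is a limit of rows along a sequence of distinct indices. Every point of $Z$ is a row or a cluster point.

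Since $\psi_0$ is positive, separation gives $\psi_0\in Q=\operatorname{conv}Z$. Let $F$ be the face of $Q$ that has $\psi_0$ in its relative interior. Let $E$ be the compact set of cluster points in $F$. Put $\rho(z)=\operatorname{dist}(z,\operatorname{span}F)$ and $\rho_i=\rho(z_i)$. Since $Q\cap\operatorname{span}F=F$ and $F$ is a face,
$$\operatorname{conv}(Z\setminus F)\cap\operatorname{span}F=\emptyset.\tag{4}$$

A *representation* is a finite convex combination $\psi_0=\sum_j\theta_j\zeta_j$ with $\theta_j>0$ and distinct *atoms* $\zeta_j\in Z$. All atoms lie in $F$. Suppose that for each atom we choose a sequence of indices, repetitions allowed, whose rows converge to it. Taking limits of the evaluations along a free ultrafilter, and summing with weights $\theta_j$, gives a price on $W_b$. We call it the *price along these sequences*.

**Lemma 2** *Let $h$ be bounded and upper semicontinuous on $Z\cap F$. There are $u\in U$ and a representation such that $u\ge h$ on $Z\cap F$, with equality at the atoms.*

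**Proof:** The convex hull of $\{(z,t)\mid z\in Z\cap F,\ \inf h\le t\le h(z)\}$ is compact. Its upper boundary is a concave function on $F$, whose value at $\psi_0$ equals $\sum_j\theta_jh(\zeta_j)$ for some representation. This function has a supporting affine function at the relative interior point $\psi_0$. Since $\mathbf 1\in U$, that affine function is given by some $u\in U$. Finally, $\sum_j\theta_j(u-h)(\zeta_j)=0$ forces equality at the atoms. □

**Lemma 3** *Let $g\in\mathbb R^I$ be bounded below, with $g(i)\ge0$ whenever $\rho_i=0$. Suppose that $g(i)/\rho_i\to+\infty$ along every sequence of indices with $0<\rho_i\to0$. Then some $f\in U$ vanishes on $F$ and satisfies $g+f\ge0$.*

**Proof:** Replacing $g$ by $\min(g,1)$, we may assume that $g$ is bounded. Let $\pi$ be the quotient map from $U'$ onto $U'/\operatorname{span}F$. Let $H$ be the closure of
$$\{(0,1)\}\cup\Big\{\frac{(\pi z_i,g(i))}{\rho_i+|g(i)|}\ \Big|\ \rho_i>0\Big\}.$$
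By hypothesis, each point of the compact set $H$ is either $(0,1)$ or a positive multiple of some $(\pi z,t)$ with $z\in Z\setminus F$. By (4), $\operatorname{conv}H$ misses the ray $\{0\}\times(-\infty,0]$.

Strict separation gives a linear functional $(y,t)\mapsto\phi(y)+\tau t$ that is positive on $H$. In particular $\tau>0$. Take $f=\phi\circ\pi/\tau$, regarded as an element of $U$. □

**Lemma 4** *Let $z^*\in E$. There are $u\in U$ and a representation with $\zeta_0=z^*$ such that $u\ge0$ on $I$, $u\ge1$ on $E$, and each atom either belongs to $E$ or is a row at which $u$ vanishes.*

**Proof:** Since $\psi_0$ is in the relative interior of $F$, some representation gives $z^*$ a weight $\theta>0$. Apply Lemma 2 with $h(z^*)=2/\theta$, $h=1$ on the rest of $E$, and $h=0$ elsewhere. Then $\psi_0(u)\ge2$, so $z^*$ is an atom of the resulting representation. Atoms outside $E$ are rows, and $u$ vanishes at them.

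If $0<\rho_i\to0$, all limit points of the rows $z_i$ lie in $E$, so $\liminf u(i)\ge1$. Lemma 3 therefore applies to $g=u$. Replace $u$ by $u+f$. □

## 3 Subspaces of $W$

Let $C$ be the closed cone generated by $Z$, and let $L=\{q\in C\mid q(Ax)=c^Tx\text{ for all }x\}$. Let $G$ be the smallest face of $C$ containing $L$. Then $F\subseteq G$, and some $q_1\in L$ lies in the relative interior of $G$.

**Lemma 5** *If dual pricing fails on $W_b$, then some sequence $y_m\in(Z\cap G)\setminus F$ converges to a point $z^*\in E$.*

**Proof:** Suppose not. Then $N=(Z\cap G)\setminus F$ is compact. By (4), some $f\in U$ vanishes on $F$ and is at least $1$ on $N$.

Let $d$ be bounded. Let $Z_d$ be the closure of $\{(z_i,d(i))\mid i\in I\}$, and put $h(z)=\max\{t\mid(z,t)\in Z_d\}$. Apply Lemma 2 to $h$, and add a large multiple of $f$ to $u$. We obtain $u\ge h$ on $Z\cap G$, with equality at the atoms. The price $\psi$ along sequences with $(z_i,d(i))\to(\zeta_j,h(\zeta_j))$ has $\psi(d)=\psi_0(u)$.

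For small $\epsilon>0$, the value $OV(b+\epsilon d)$ is finite, and $Ax^0-b-\epsilon d$ has positive infimum. Apply [10, Theorem 2] to $b+\epsilon d$, and then Lemma 1(i). This gives a dual feasible $\chi$ on $W_b$ with $\chi(b+\epsilon d)=OV(b+\epsilon d)$.

By separation, $(\chi|_U,\chi(d))$ is a nonnegative combination of points of $Z_d$. Since $\chi|_U\in L\subseteq G$ and $G$ is a face, the points with positive weight have their first components in $G$. Hence $\chi(d)\le\chi(u)$, and
$$OV(b+\epsilon d)\le\chi(b+\epsilon u)\le OV(b+\epsilon u)=\psi(b+\epsilon d).$$
Weak duality gives the reverse inequality. So every bounded direction is priced, a contradiction. □

Fix $2\le k<\infty$, and let $\mathbb S$ be the Euclidean unit sphere of $\mathbb R^k$. For each $l\ge1$, cover $\mathbb S$ by finitely many closed balls of radius $2^{-l}$ with centers in $\mathbb S$. List all these balls, with centers $v_m$ and radii $r_m$, so that $r_m\to0$. Since $\lambda\cdot v=1-|\lambda-v|^2/2$ on $\mathbb S$, for $0<r\le1/2$ we have
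$$(1+r^2)\,\lambda\cdot v\ \ge\ 1+r^2/4\ \text{ if }|\lambda-v|\le r,\qquad(1+r^2)\,\lambda\cdot v\ \le\ 1-r^2\ \text{ if }|\lambda-v|\ge2r.\tag{5}$$

The next lemma is the main construction of this section.

**Lemma 6** *Suppose that dual pricing fails on $W_b$. There is a continuous map $M\mapsto D_M$ from subsets of $\mathbb N$ to $W_b^k$ such that, for $\lambda\in\mathbb S$:*

*(i) if $|\lambda-v_m|<2r_m$ for only finitely many $m\in M$, then $\lambda\cdot D_M$ is priced;*

*(ii) if $|\lambda-v_m|\le r_m$ for infinitely many $m\in M$, then $\lambda\cdot D_M$ is not priced.*

**Proof:** Take $y_m\to z^*$ from Lemma 5. Take $u$ and the representation from Lemma 4. Let $B_m$ be the closed ball in $U'$ with center $y_m$ and radius $\rho(y_m)/2$.

Since $0<\rho(y_m)\le\|y_m-z^*\|$, we may pass to a subsequence so that the balls $B_m$ are disjoint, $B_m$ lies within distance $r_m^3$ of $z^*$, and their union stays away from the other atoms. Put $I_m=\{i\mid z_i\in B_m\}$. Then $y_m$ is in the closure of the rows indexed by $I_m$, and
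$$\rho(y_m)/2\le\rho_i\le r_m^3\qquad(i\in I_m).$$

For each atom $\zeta_j\in E\setminus\{z^*\}$ and each $m$, choose an index $i(j,m)$ whose row is within $r_m^3$ of $\zeta_j$. Choose these indices to be distinct and outside all the sets $I_m$. Define
$$\xi(i)=\begin{cases}(1+r_m^2)v_m&\text{if }i\in I_m,\ m\in M,\\(1-r_m^2)v_m&\text{if }i\in I_m,\ m\notin M,\text{ or if }i=i(j,m),\\0&\text{otherwise,}\end{cases}$$
and let $D_M(i)=u(i)\xi(i)$. As $r_m\to0$, the map $M\mapsto D_M$ is continuous, even for the supremum norm.

Fix $\lambda\in\mathbb S$ and put $d=\lambda\cdot D_M$. A subsequence of $(v_m)$ converges to $\lambda$. So for each atom there is a sequence of indices along which
$$z_i\to\zeta_j\quad\text{and}\quad d(i)\to u(\zeta_j).\tag{6}$$
For an atom outside $E$ we use a constant sequence, on which $u=d=0$.

(i) We apply Lemma 3 to $g=u-d=u\,(1-\lambda\cdot\xi)$. If $\rho_i=0$, then $i$ is in no $I_m$, so $g(i)\ge0$.

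Consider a sequence of indices with $0<\rho_i\to0$. Along it, $\liminf u(i)\ge1$, and each set $I_m$ and each index $i(j,m)$ is visited only finitely often. If $i\in I_m$ or $i=i(j,m)$ with $m$ large, then $1-\lambda\cdot\xi(i)\ge r_m^2$ by (5), while $\rho_i\le r_m^3$. At the indices where $\xi=0$, we have $g=u$. Thus $g(i)/\rho_i\to\infty$.

Lemma 3 gives $d\le u+f$ with $\psi_0(f)=0$. The price along the sequences (6) has $\psi(d)=\psi_0(u)$. By Lemma 1(iv), $d$ is priced.

(ii) We have $u-d\ge-\|u\|r_m^2$ on $I_m$, and $u-d\ge0$ outside these sets. So Lemma 3 applies to $u-d+\eta\mathbf 1$ for every $\eta>0$. It follows that every price satisfies $\psi(d)\le\psi_0(u)$. It now suffices to prove
$$OV(b+\epsilon d)>OV(b)+\epsilon\psi_0(u)\quad\text{for all small }\epsilon>0.\tag{7}$$

Fix a small $\epsilon$. Let $x$ be feasible for $b+\epsilon d$ with $c^Tx\le OV(b+\epsilon d)+1$, and put $w=(Ax-b)/\epsilon\in U$. Then $w\ge d$, so (6) gives $w(\zeta_j)\ge u(\zeta_j)$ for all $j$. If $m\in M$ and $|\lambda-v_m|\le r_m$, then (5) gives
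$$w(y_m)\ge(1+r_m^2/4)\,u(y_m)\ge u(z^*)+r_m^2/4-2\|u\|r_m^3.$$

Since $q_1$ is in the relative interior of $G$, there is $\kappa>0$ such that $q_1+\kappa r_m^{-3}(z^*-y_m)\in G$ for all $m$. Evaluating this functional on the nonnegative function $w+\|d\|\mathbf 1$ gives
$$w(z^*)\ge w(y_m)-\kappa^{-1}r_m^3\big(q_1(w)+\|d\|q_1(\mathbf 1)\big).$$
Here $q_1(w)=(c^Tx-q_1(b))/\epsilon$ is bounded above independently of $x$. Hence $w(z^*)\ge u(z^*)+r_m^2/4-Kr_m^3$, where $K$ depends on neither $x$ nor $m$.

Infinitely many $m$ are available, so one of them makes $\gamma=r_m^2/4-Kr_m^3$ positive. Then
$$\frac{c^Tx-OV(b)}{\epsilon}=\psi_0(w)=\sum_j\theta_jw(\zeta_j)\ge\psi_0(u)+\theta_0\gamma.$$
Taking the infimum over $x$ proves (7). □

**Theorem 2** *Suppose that dual pricing fails on $W_b$, and let $2\le k<\infty$.*

*(i) A set $\Gamma\subseteq\mathbb S$ equals $\{\lambda\in\mathbb S\mid\lambda\cdot D\text{ is not priced on }Y(D)\}$ for some $D\in W_b^k$ if and only if $\Gamma$ is a $G_\delta$ set.*

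*(ii) The set of $D\in W_b^k$ such that dual pricing holds on $Y(D)$ is $\Pi^1_1$-complete.*

**Proof:** (i) For bounded $D$, the set $P(D)$ is compact. For large $m$, the function $\lambda\mapsto OV(b+\lambda\cdot D/m)$ is finite and convex on a ball of radius $2$, hence continuous on $\mathbb S$. By (3), the priced directions form an $F_\sigma$ set.

Conversely, let $\mathbb S\setminus\Gamma$ be the union of an increasing sequence of closed sets $\Phi_j$. The functions $\delta_j(v)=\min\{2^{-j},\operatorname{dist}(v,\Phi_j)\}$ are $1$-Lipschitz. Put
$$M=\{m\mid 3r_m\le\delta_j(v_m)\le9r_m\text{ for some }j\}.$$

If $\lambda\in\Gamma$, then for each $j$ some listed ball contains $\lambda$ and satisfies $4r_m\le\delta_j(\lambda)<8r_m$. These balls have $m\in M$, and their radii tend to zero. So Lemma 6(ii) applies.

If $\lambda\notin\Gamma$, then $\delta_j(\lambda)>0$ for only finitely many $j$. If $|\lambda-v_m|<2r_m$ and $j$ witnesses $m\in M$, then $0<\delta_j(\lambda)\le11r_m$. This leaves only finitely many $m$, so Lemma 6(i) applies.

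(ii) For each finite sequence $\sigma$ of positive integers, we choose a listed ball $m(\sigma)$. Regard balls as subsets of $\mathbb S$, and call the closed ball of twice the radius the *double*. We require that the doubles assigned to the immediate successors of $\sigma$ be pairwise disjoint, lie inside the ball of $\sigma$, and avoid its center. The choices can be made one at a time, because $\mathbb S$ has no isolated points and there is always room near that center.

For a tree $T$, put $M(T)=\{m(\sigma)\mid\sigma\in T\}$. If $T$ has an infinite branch, the balls along it have a common point $\lambda$, which is not priced. Conversely, incomparable sequences have disjoint doubles. So a point in infinitely many doubles from $M(T)$ determines an infinite branch.

By Lemmas 6 and 1(iii), dual pricing holds on $Y(D_{M(T)})$ exactly when $T$ has no infinite branch. The map $T\mapsto D_{M(T)}$ is continuous, and Theorem 1(ii) gives the upper bound. □

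**Remark 1** *Theorem 6 of [10] is a $\Pi^1_1$ description of dual pricing. Under the hypothesis of Theorem 2, no $\Sigma^1_1$ description exists, even for two added directions. In particular, any sufficient condition that asserts the existence of a countable certificate with Borel properties misses some spaces on which dual pricing holds. By Theorem 1(iii), two directions are the fewest for which this obstruction occurs.*

## 4 Larger Constraint Spaces

We begin with strong duality. For countable $I$, the dual on $\mathbb R^I$ is the finite support dual [1], so the first alternative below is exactly strong duality on $\mathbb R^I$.

**Theorem 3** *Either some finitely supported multiplier is a price, or the set of $D\in(\mathbb R^I)^\infty$ such that strong duality holds on $Y(D)$ is $\Sigma^1_1$-complete.*

**Proof:** Suppose that $\psi_0$ is not a convex combination of rows. Identify $I$ with $\mathbb N$ and fix a representation. For each atom $\zeta_j$ that is not a row, choose indices $i(j,m)$, all distinct, with $z_{i(j,m)}\to\zeta_j$ as $m\to\infty$.

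List the finite sequences of positive integers as $\tau^1,\tau^2,\dots$, and pad them with zeros. For a tree $T$, define
$$d^s(i)=\begin{cases}\tau^m_s&\text{if }i=i(j,m)\text{ and }\tau^m\in T,\\ i&\text{otherwise.}\end{cases}$$
This depends continuously on $T$.

Suppose that $T$ has an infinite branch, and let $m$ run through the numbers of its initial segments. Each $d^s(i(j,m))$ is eventually constant, so evaluation at $i(j,m)$ converges on $Y(D)$. Combine these limits with evaluations at the atoms that are rows, using the weights $\theta_j$. The result is a price.

Now suppose that $T$ has no infinite branch and that $\psi$ is a price. Extend $\psi$ to $Y(D)+\ell_\infty(I)$, and put
$$g_l=\sum_{s\le l}\frac{d^s}{2^s(\psi(d^s)+1)},\qquad\text{so that }g_l\ge0\text{ and }\psi(g_l)\le1.$$
We claim that for each $B>0$, some set $\{i\mid g_l(i)\le B\}$ is finite. Otherwise, put $B_s=2^sB(\psi(d^s)+1)$. For each $l$, infinitely many $\tau\in T$ would satisfy $\tau_s\le B_s$ for $s\le l$. One of them would have length at least $l$. König's lemma would then give an infinite branch.

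Thus, for each $B$, the indicator of some cofinite set has price at most $1/B$. It follows that $\psi_0=\sum_i\psi(\mathbf 1_{\{i\}})z_i$. In finite dimension, a countable convex combination lies in the convex hull of the points with positive weight, since it cannot be properly separated from that hull. This contradicts our supposition. Theorem 1(i) completes the proof. □

For dual pricing, we first show that the support problem of any closed convex subset of $\mathbb R^{\mathbb N}$ can be placed inside the given program.

**Lemma 7** *Suppose that dual pricing fails on $\mathbb R^I$. There is a continuous map that assigns a family $D$ to each sequence $(p^\nu)$ in $\mathbb R^{\mathbb N}$, with the following properties. Let $K$ be the closed convex hull of the points $p^\nu$.*

*(i) Strong duality holds on $Y(D)$, and every admissible $d\in Y(D)$ satisfies (1) for some $\hat\epsilon>0$.*

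*(ii) Dual pricing holds on $Y(D)$ if and only if every finitely supported $\lambda$ that is bounded above on $K$ attains its supremum on $K$.*

**Proof:** We first show that $E\ne\emptyset$. Otherwise $J=\{i\mid z_i\in F\}$ is finite, and $\rho_i$ is bounded away from zero outside $J$. Let $d$ be bounded above, and apply Lemma 2 to $h(z)=\max\{d(i)\mid z_i=z\}$. This gives $u\ge d$ on $J$ and a finitely supported price $\psi$ with $\psi(d)=\psi_0(u)$. Lemma 3 applied to $u-d$, followed by Lemma 1(iv), shows that $d$ is priced on $\mathbb R^I$. This contradicts the hypothesis.

Take $u$ and a representation from Lemma 4, so that $\psi_0(u)>0$. Give each index $i$ a label $\nu(i)$ in such a way that every atom in $E$ is a limit of rows with any prescribed label. This can be done by taking disjoint sequences of indices for these atoms and splitting each into infinitely many subsequences. Define
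$$d^s(i)=u(i)\,p^{\nu(i)}_s,\qquad S(\lambda)=\sup_{p\in K}\lambda\cdot p.$$
Then $\lambda\cdot D$ is bounded above exactly when $S(\lambda)<\infty$, and in that case $\lambda\cdot D\le S(\lambda)u$.

We claim that $P(D)=\psi_0(u)K$. The last inequality and separation in $\mathbb R^{\mathbb N}$ give $P(D)\subseteq\psi_0(u)K$. Conversely, suppose that $w+\lambda\cdot D\ge0$ with $w\in U$. Then
$$w(\zeta_j)+u(\zeta_j)\,\lambda\cdot p^\nu\ge0\quad\text{for all }j\text{ and }\nu.$$
For atoms in $E$ this follows by taking limits. For the other atoms it follows by evaluating at an index where $u=0$. The inequality extends from the points $p^\nu$ to all $p\in K$. Summing with weights $\theta_j$ gives (2) for the vector $\psi_0(u)p$, which proves the claim.

If $S(\lambda)<\infty$, then for small $\epsilon\geq 0$,
$$OV(b+\epsilon\lambda\cdot D)=OV(b)+\epsilon\psi_0(u)S(\lambda).$$
Here "$\le$" follows from $\lambda\cdot D\le S(\lambda)u$, and "$\ge$" follows from weak duality and the claim. So $\lambda\cdot D$ is priced exactly when $S(\lambda)$ is attained. Adding an element of $U$ to the direction only reparametrizes the ray, as in the proof of Lemma 1(iii). This gives (i) and (ii). □

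**Theorem 4** *Either dual pricing holds on every constraint space, or the set of $D\in(\mathbb R^I)^\infty$ such that it holds on $Y(D)$ is $\Pi^1_2$-complete. In the second case, the reduction uses only spaces on which strong duality holds and every admissible direction satisfies (1).*

**Proof:** Dual pricing passes to smaller constraint spaces, so assume that it fails on $\mathbb R^I$. Theorem 1(i) gives the upper bound.

Consider trees $T$ whose nodes are pairs $(\sigma,\tau)\in\{0,1\}^l\times\mathbb N^l$, $l\ge0$. Call $T$ *full* if for every $\alpha\in\{0,1\}^{\mathbb N}$ there is $\beta\in\mathbb N^{\mathbb N}$ such that $(\alpha,\beta)$ is a branch of $T$.

Fullness is $\Pi^1_2$-complete. Indeed, a $\Pi^1_2$ set has the form $\{x\mid(x,\alpha)\in R\text{ for all }\alpha\}$ with $R$ in $\Sigma^1_1$. The section at $x$ of a tree representing $R$ depends continuously on $x$, and it is full exactly when $x$ is in the set.

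By Lemma 7, it suffices to assign points $p^\nu$ continuously to $T$ so that the attainment property in Lemma 7(ii) holds exactly when $T$ is full.

*The points.* Let $T'$ be $T$ together with all nodes whose second component is strictly decreasing. Then $T'$ has the same infinite branches as $T$, and every $\sigma$ occurs in some node of $T'$. Put
$$t_\alpha=\sum_{l\geq 1}2\alpha_l3^{-l},\qquad\gamma(\alpha)=(t_\alpha,t_\alpha^2),\qquad g(\sigma)=\tfrac12\big(\gamma(\sigma00\ldots)+\gamma(\sigma11\ldots)\big).$$
We work in $\mathbb R^2\times\mathbb R^{\mathbb N}$. To a node $\nu=(\sigma,\tau)\in T'$ of length $l$, assign
$$p^\nu=(g(\sigma),h^\nu),\qquad h^\nu_j=\tau_j+\frac{l}{l+1},$$
where $\tau_j=0$ for $j>l$. Nodes outside $T'$ are assigned the point of the root, $(g(\emptyset),0)$. We also include the auxiliary points $(g(\emptyset),me_j)$ for $m,j\in\mathbb N$, where $e_j$ is the $j$th unit vector. The assignment is continuous in $T$.

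Write a functional as $(y,h)\mapsto\omega\cdot y-\mu\cdot h$, with $\mu$ finitely supported. Because of the auxiliary points, it is bounded above on $K$ exactly when $\mu\ge0$. In that case no auxiliary point has a larger value than the root.

*Case 1: $\mu\ge0$ and $\mu\ne0$.* Cutting a node of length greater than $l$ down to length $l$ changes $\omega\cdot g$ by at most $3|\omega|3^{-l}$. It decreases $\mu\cdot h$ by at least
$$\frac{\sum_j\mu_j}{(l+1)(l+2)}.$$
For large $l$ the second quantity exceeds the first, so only nodes of length at most $l$ matter. On those nodes the functional takes only finitely many values above any given level. Hence its supremum is attained, whatever $T$ is.

*Case 2: $\mu=0$.* The supremum is $\max_\alpha\omega\cdot\gamma(\alpha)$. If $(\alpha,\beta)$ is a branch of $T$, the points along it converge to $(\gamma(\alpha),(\beta_j+1)_j)\in K$. So if $T$ is full, the supremum is attained.

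It remains to show that attainment implies fullness. Fix $\alpha$ and take $\omega=(2t_\alpha,-1)$. The supremum is $t_\alpha^2$. The *loss* $t_\alpha^2-\omega\cdot g(\sigma)$ is the average of the squared distances from $t_\alpha$ to the endpoints of the Cantor interval of $\sigma$. That interval has length $3^{-|\sigma|}$, and distinct Cantor intervals of level $l$ are at least $3^{-l}$ apart. Therefore
$$\text{a loss smaller than }9^{-l}/4\text{ forces }\sigma\text{ to extend }\alpha|_l.\tag{8}$$

Suppose that the supremum is attained at $(y,h)\in K$. This point is a limit of finite convex combinations of the assigned points, which we view as probability distributions. Their expected losses tend to $0$. The expectations of their nonnegative coordinates $h_j^\nu$ tend to $h_j$. Put $B_j=2^{j+1}(h_j+1)$.

Fix $l\ge1$ and take a late distribution in the sequence. By Markov's inequality, the loss is at least $9^{-l}/4$ with probability less than $1/2$. Also, $h^\nu_j>B_j$ for some $j\le l$ with probability less than $1/2$. Some point avoids both events. By (8), it comes from a node of $T'$ whose first component extends $\alpha|_l$.

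Thus, for every $l$, there is a node $(\alpha|_l,\tau)\in T'$ with $\tau_j\le B_j$ for all $j\leq l$. König's lemma gives a branch $(\alpha,\beta)$ of $T'$, and hence of $T$. Since $\alpha$ was arbitrary, $T$ is full. □

**Remark 2** *A criterion of the form "every $d\in Y$ passes a Borel test" is $\Pi^1_1$, even if the test may use all the data of $Y$. In the second case of Theorem 4, no such criterion characterizes dual pricing, and adding strong duality as a hypothesis does not help. By Theorem 1(ii), a $\Pi^1_1$ description does survive when finitely many dimensions are added to a subspace of $W_b$. In this sense, Zhang's belief that $W$ is the limit of the theory is correct up to finitely many dimensions.*

## 5 Revisiting examples in Zhang [10]

All four examples in [10], which come from [2], satisfy our Assumption and have $b\in W$. We consider two of them, with their original scaling.

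**Example 1** (Example 3 in [10]) Minimize $x_1$ subject to $x_1+x_2/(m+n)\ge-1/n^2$ for $(m,n)\in\mathbb N^2$. For $d(m,n)=1/n$ and $\epsilon>0$,
$$0<OV(b+\epsilon d)=\sup_n\Big(\frac\epsilon n-\frac1{n^2}\Big)\le\frac{\epsilon^2}4,$$
while $OV(b)=0$. So dual pricing fails on $W$. By Theorem 2, a suitable pair of perturbations from $W$ has any prescribed $G_\delta$ subset of the circle as its set of unpriced directions. For instance, the priced directions can be exactly those of rational slope.

**Example 2** (Example 4 in [10]) Minimize $x_1$ subject to $x_1+x_2/i^2\ge2/i$ for $i\in\mathbb N$. Zhang shows that dual pricing holds on all of $W$. The finite support dual is infeasible, so both properties fail on $\mathbb R^{\mathbb N}$. On spaces of countable dimension, strong duality is therefore $\Sigma^1_1$-complete and dual pricing is $\Pi^1_2$-complete.

The coefficients in these examples are rational functions of integer indices. The lower bound of Theorem 2 has a counterpart for such finitely described data, now with the program as part of the input.

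**Corollary 1** *There is an integer $s$ for which the following problem is $\Pi^1_1$-hard under computable reductions, and hence is not arithmetical. Given rational functions $b,d^1,d^2$ with integer coefficients, defined and bounded on $\mathbb N^s$, decide whether $\inf\{x\mid x\ge b(i),\ i\in\mathbb N^s\}$ has dual pricing on $\operatorname{span}(\mathbf 1,b,d^1,d^2)$.*

**Proof:** Let $(T_e)$ be an effective list of the primitive recursive trees. The set of $e$ for which $T_e$ has no infinite branch is $\Pi^1_1$-complete [9, Chapter 16].

The choice of nested balls in the proof of Theorem 2(ii) can be made computably on the circle, with rational centers $v_\sigma$ and rational radii $r_\sigma\le1/2$ tending to $0$. Let $R_e\subseteq\mathbb Q^3$ consist of the points $(0,v)$, for rational unit vectors $v$, and the points $(-r_\sigma^3,(1+r_\sigma^2)v_\sigma)$, for $\sigma\in T_e$.

For $m\in\mathbb N^6$ and $j=1,2,3$, put $f_j(m)=2(m_j-m_{j+3})/(m_j+m_{j+3})$. The map $f$ takes every value in $\mathbb Q^3\cap(-2,2)^3$. Every computably enumerable relation is Diophantine [4]. So there is an integer polynomial $H$ such that $f(m)\in R_e$ if and only if $H(e,m,y)=0$ for some $y\in\mathbb N^{s-6}$. For $i=(m,y)$, set
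$$b=f_1-\frac{6H^2}{1+H^2},\qquad d^1=f_2,\qquad d^2=f_3.$$

Indices with $H\ne0$ have $b\le-1$. Thus, for $|\lambda|=1$ and $0\le\epsilon\le1/3$,
$$OV(b+\epsilon\lambda\cdot D)=\max\Big\{\epsilon,\ \sup_{\sigma\in T_e}\big(\epsilon(1+r_\sigma^2)\lambda\cdot v_\sigma-r_\sigma^3\big)\Big\}.$$
This function has right derivative $1$ at $0$. By (5), it exceeds $\epsilon$ for every $\epsilon>0$ if $\lambda$ lies in infinitely many balls of $T_e$. Such a direction is not priced.

If $\lambda$ lies in only finitely many doubles, the function equals $\epsilon$ near $0$. The direction is then priced by the limit along the constraints $(0,v)$ with $v\to\lambda$. So dual pricing holds exactly when $T_e$ has no infinite branch. □

## 6 Conclusions

For every program with countably many nontrivial constraints, a finite value and a full-dimensional feasible region, we have found the exact complexity of strong duality and dual pricing on constraint spaces of countable dimension. Each property either always holds or is as complex as its definition allows. Inside $W_b$, which equals Zhang's space $W$ when $b\in W$, dual pricing either always holds or is $\Pi^1_1$-complete from two added directions on. In the latter case the form of Zhang's criterion is optimal. Outside $W_b$, unless dual pricing holds on every space, no criterion of that form is valid in general.

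The lower bounds concern the properties themselves, so they apply whether or not Fourier-Motzkin elimination is used to derive a criterion. We have not treated uncountable index sets or feasible regions with empty interior.
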